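# A short proof of the unbiasedness and parsimony of the predictive deviance criterion in semi-supervised classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vandewalle, Biernacki, Celeux and Govaert showed that their criterion $\mathrm{AIC}_{cond}$ is asymptotically unbiased for the predictive deviance of a generative classifier, and that on average it favors the smaller of two nested true models. We give a short proof of these results. The fitted conditional log-likelihood, the criterion BEC and $\mathrm{AIC}_{cond}/2$ are exactly in arithmetic progression. This reduces unbiasedness to a single computation, in which the supervised and unsupervised estimators never appear together and no limit distribution is needed. Parsimony then follows by completing an orthonormal basis, which also gives the exact condition for the limiting inequality to be strict.

**Key-words:** Generative Models, Semi-Supervised Classification, Maximum Likelihood, Information Criteria, AIC, BEC

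## 1 Introduction

A generative classifier is built from a model for the joint distribution of the predictors $x$ and the label $z$. Such a model also specifies the distribution of $x$, so it can be fitted to labeled and unlabeled data together [4]. The general criteria AIC [2] and BIC [11] assess the joint fit, although the classifier depends only on $p(z|x)$.

Two criteria were designed for this conditional distribution. The first is the criterion BEC of Bouchard and Celeux [3], whose expectation does not asymptotically separate nested true models. The second is the criterion $\mathrm{AIC}_{cond}$ of Vandewalle, Biernacki, Celeux and Govaert [14], which adds a data-driven penalty. Their main result, Propositions 1 to 3 of [14], is that this penalty has the right mean and favors the smaller of two nested true models.

The proof in [14] uses four lemmas. It derives the joint Gaussian limit of the estimators computed with and without the labels, then the limit of their difference, and it evaluates several Taylor expansions through Wishart limits. Nested models are compared by a block matrix inversion, an induction and a proposition of [3].

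In this paper, an exact identity removes the need to study the two estimators jointly. What remains is one lemma, proved from Taylor's formula and the law of large numbers, and a few lines of Euclidean geometry.

The ingredients of that lemma are classical. The symmetry between the gain in fit and the loss in prediction is Akaike's argument [2] (see also [5]), and bias corrections for general estimators are given in [8]. The orthogonality of marginal and conditional scores underlies the missing information principle [9]. The cancellation in BEC of two likelihood ratio statistics [15] goes back to [3]. The closest computations that we know are those of Shimodaira and Maeda [12] and of Imori and Shimodaira [7, Lemma 2 and Theorem 5]. The latter use the same orthogonality to evaluate a marginal likelihood at an estimator based on richer data. These two papers start from asymptotic normality and treat other criteria. Our contribution is the reduction of the results of [14] to one computation of this kind, together with the sharp comparison of nested models.

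Section 2 gives the setting and Section 3 states the results. The whole proof of the main result is in Appendices A and B. Appendices C and D are complements, on wrong models and on the regularity conditions.

## 2 Generative models and predictive criteria

### 2.1 Notation and parameter estimation

Let $(x_i,z_i)$, $1\le i\le n$, be independent copies of $(x,z)$, with density $p$ and with $z\in\{1,\dots,g\}$. We observe $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf z=(z_1,\dots,z_{n_\ell})$, where $\beta=n_\ell/n\in(0,1]$ is fixed. A model $m$ is a family of densities $p(x,z;\theta)$, $\theta\in\Theta\subset\mathbb R^\nu$. The index $m$ is omitted when possible. The likelihood is

$$p(\mathbf x,\mathbf z;\theta)=p(\mathbf x;\theta)\,p(\mathbf z|\mathbf x;\theta)=\prod_{i\le n}p(x_i;\theta)\prod_{i\le n_\ell}p(z_i|x_i;\theta).$$

Let $\hat\theta_{\mathbf x,\mathbf z}$ maximize $p(\mathbf x,\mathbf z;\theta)$ and let $\hat\theta_{\mathbf x}$ maximize $p(\mathbf x;\theta)$. The joint, marginal and conditional log-likelihood ratios are

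$$L(\theta)=2\log\frac{p(\mathbf x,\mathbf z;\theta)}{p(\mathbf x,\mathbf z)},\qquad M(\theta)=2\log\frac{p(\mathbf x;\theta)}{p(\mathbf x)},\qquad C=L-M.$$

For $F\in\{L,M,C\}$, we write $\bar F(\theta)=\mathbb E[F(\theta)]$, the expectation being taken at fixed $\theta$. Finally, $T=2\log p(\mathbf z|\mathbf x)$ is a variable which does not depend on the model.

### 2.2 BEC and $\mathrm{AIC}_{cond}$, two predictive criteria

Up to its sign and a term common to all models, the predictive deviance is

$$E_{cond}=2\,\mathbb E[\log p(\mathbf z'|\mathbf x';\hat\theta_{\mathbf x,\mathbf z})],$$

where $(\mathbf x',\mathbf z')$ is an independent copy of $(\mathbf x,\mathbf z)$. The two criteria, both to be maximized, are

$$\mathrm{BEC}=\log\frac{p(\mathbf x,\mathbf z;\hat\theta_{\mathbf x,\mathbf z})}{p(\mathbf x;\hat\theta_{\mathbf x})},\qquad \mathrm{AIC}_{cond}=2\log p(\mathbf z|\mathbf x;\hat\theta_{\mathbf x,\mathbf z})-2D,$$

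where

$$D=2\log\frac{p(\mathbf x;\hat\theta_{\mathbf x})}{p(\mathbf x;\hat\theta_{\mathbf x,\mathbf z})}.$$

### 2.3 Regularity conditions

The results of [14] assume a true model and standard regularity conditions, which are not listed. We spell them out.

**(H1)** There is $\theta_0\in\Theta$ such that $p(x,z)=p(x,z;\theta_0)$.

**(H2)**

- (a) The point $\theta_0$ is interior to $\Theta$. Near $\theta_0$, the functions $\log p(x,z;\theta)$ and $\log p(x;\theta)$ are twice continuously differentiable, with Hessians bounded by an integrable function of $(x,z)$.
- (b) Their gradients at $\theta_0$ are centered, with variance matrices $J_c=-\mathbb E[\nabla^2\log p(x,z;\theta_0)]$ and $J=-\mathbb E[\nabla^2\log p(x;\theta_0)]$, and $J$ is invertible.
- (c) Both estimators converge to $\theta_0$ in probability. The classes may be relabeled in $\hat\theta_{\mathbf x}$, since this changes neither criterion.

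**(H3)** The nonnegative variables $L(\hat\theta_{\mathbf x,\mathbf z})$, $M(\hat\theta_{\mathbf x})$, $D$ and $-\bar C(\hat\theta_{\mathbf x,\mathbf z})$ are uniformly integrable from some $n$ on.

Hypothesis (H3) only serves to take expectations in asymptotic expansions, a step made without comment in [14]. It does not narrow the setting of [14]: under (H1) and (H2), it is necessary for the expectation formulas used there. Appendix D proves this and also derives (H3) from ordinary moment conditions.

We put $J_\beta=\beta J_c+(1-\beta)J$, $K=J_\beta-J$ and

$$\delta=\operatorname{tr}(KJ_\beta^{-1})=\nu-\operatorname{tr}(JJ_\beta^{-1}).$$

## 3 Properties of the predictive deviance criterion

By definition, the three numbers

$$2\log p(\mathbf z|\mathbf x;\hat\theta_{\mathbf x,\mathbf z}),\qquad 2\,\mathrm{BEC},\qquad \mathrm{AIC}_{cond}$$

decrease by equal steps of size $D$. The means of the first two therefore determine those of $D$ and $\mathrm{AIC}_{cond}$. In the notation of Section 2.1, we have $\mathrm{AIC}_{cond}=2\,\mathrm{BEC}-D$ and

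$$\begin{aligned}
2\,\mathrm{BEC}&=T+L(\hat\theta_{\mathbf x,\mathbf z})-M(\hat\theta_{\mathbf x}),\\
D&=C(\hat\theta_{\mathbf x,\mathbf z})-L(\hat\theta_{\mathbf x,\mathbf z})+M(\hat\theta_{\mathbf x}),\\
E_{cond}&=\mathbb E[T]+\mathbb E[\bar C(\hat\theta_{\mathbf x,\mathbf z})].
\end{aligned}\tag{1}$$

No term on the right involves more than one estimator. Moreover, the maxima of $L$ and $M$ have the same limiting mean $\nu$, so they cancel on average. This gives the next two propositions, which are proved in Appendix A. All propositions are numbered as in [14].

**Proposition 1** *Under (H1)–(H3),*

$$E_{cond}=2\,\mathbb E[\mathrm{BEC}]-\delta+o(1)\qquad\text{and}\qquad E_{cond}=2\,\mathrm{BEC}-\delta+O_p(\sqrt n).$$

**Proposition 2** *Under (H1)–(H3), we have $\mathbb E[D]=\delta+o(1)$ and $D=\delta+O_p(1)$. Consequently,*

$$E_{cond}=\mathbb E[\mathrm{AIC}_{cond}]+o(1)\qquad\text{and}\qquad E_{cond}=\mathrm{AIC}_{cond}+O_p(\sqrt n).$$

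We turn to nested models. As in [14], $m\subset m'$ means that, in suitable local coordinates, $m$ is obtained by freezing some parameters of $m'$ at their true values. The matrices $J_\beta(m)$ and $K(m)$ are then the restrictions of the quadratic forms $J_\beta(m')$ and $K(m')$ to a proper subspace $V$. Let $V^\perp$ be the orthogonal complement of $V$ for the inner product $J_\beta(m')$. The following result is proved in Appendix B.

**Proposition 3** *If $m\subset m'$ both satisfy (H1)–(H3), then*

$$\mathbb E[\mathrm{AIC}_{cond}(m)]-\mathbb E[\mathrm{AIC}_{cond}(m')]\longrightarrow\delta_{m'}-\delta_m\ge0 .$$

*The limit is positive if and only if $K(m')$ does not vanish on $V^\perp$. In that case $\mathbb E[\mathrm{AIC}_{cond}(m)]>\mathbb E[\mathrm{AIC}_{cond}(m')]$ for all large $n$. This holds whenever $\operatorname{rank}K(m')>\operatorname{rank}K(m)$, and in particular whenever $K(m')$ is positive definite.*

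The last case is the one treated in [14], where the positive definiteness of $K$ is used in the proof although it is absent from the statement. Some condition of this kind is unavoidable, as the following example shows.

Take two equally likely classes and two predictors $(u,v)$. Let $u|z\sim\mathcal N((-1)^za,1)$ with $a\in[1,3]$, and let $v\sim\mathcal N(\mu,1)$ be independent of $(u,z)$. The true values are $a=2$ and $\mu=0$. Model $m$ fixes $\mu=0$ and model $m'$ allows $\mu\in[-1,1]$. Both satisfy (H1)–(H3), by Appendix D. The density of $v$ affects neither estimate of $a$, and it cancels from both terms of the criterion. Hence $\mathrm{AIC}_{cond}(m)=\mathrm{AIC}_{cond}(m')$ for every sample.

The rank condition also covers common models in which $K$ is singular. With two classes, the rank of $K$ is the dimension of the space spanned by the parameter derivatives of the log-odds. These are affine functions of $x$ in linear discriminant analysis, so $K$ is singular there. In quadratic discriminant analysis they span all polynomials of degree at most two. The limit in Proposition 3 is therefore positive for this pair of models.

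Finally, [14] states without proof that a unique true model is selected. This also needs a condition: in the example, the wrong model which fixes $\mu=1$ always ties with $m$. A corrected statement follows, and is proved in Appendix C.

**Proposition 4** *In a finite collection, let $m^*$ satisfy (H1) and (H2). For every other model $m$, suppose that:*

- *the parameter space is compact, and $\log p(x,z;\theta)$ and $\log p(x;\theta)$ are continuous in $\theta$ and dominated by an integrable function;*
- *$\hat\theta_{\mathbf x,\mathbf z}$ converges in probability to some $\theta_m$;*
- *either $p(z|x;\theta_m)\ne p(z|x)$ with positive probability, or $\theta_m$ does not maximize $\mathbb E[\log p(x;\theta)]$.*

*Then $\mathrm{AIC}_{cond}$ selects $m^*$ with probability tending to one.*

## 4 Discussion

The proof gives a simple reading of the criterion. On average and asymptotically, twice the fitted conditional log-likelihood exceeds $T$ by $\delta$, its value on new data falls short of $T$ by $\delta$, and $2\,\mathrm{BEC}$ lies halfway. The criterion $\mathrm{AIC}_{cond}$ is the reflection of the fitted value about this midpoint. This explains both its unbiasedness and the plateau of BEC on nested true models.

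Like the proof in [14], ours requires $J$ to be invertible. It does not cover identical classes or mixtures with superfluous components.

## A Proof of Propositions 1 and 2

Both propositions come from the following lemma.

**Lemma 1** *Under (H1)–(H3), the means of $L(\hat\theta_{\mathbf x,\mathbf z})$, $M(\hat\theta_{\mathbf x})$, $C(\hat\theta_{\mathbf x,\mathbf z})$ and $\bar C(\hat\theta_{\mathbf x,\mathbf z})$ tend to $\nu$, $\nu$, $\delta$ and $-\delta$, respectively.*

### Proof of Lemma 1

For $F\in\{L,M,C\}$, put

$$s_F=\frac{\nabla F(\theta_0)}{2\sqrt n},\qquad I_F=-\frac{\mathbb E[\nabla^2F(\theta_0)]}{2n}.$$

Thus $I_L=J_\beta$, $I_M=J$ and $I_C=K$. Write $\hat\theta_L=\hat\theta_{\mathbf x,\mathbf z}$ and $\hat\theta_M=\hat\theta_{\mathbf x}$. We treat $F(\hat\theta_G)$ at once for the three pairs $(F,G)=(L,L),(M,M),(C,L)$.

*Scores.* By (H2b), $s_L$ and $s_M$ are centered with variances $J_\beta$ and $J$. Differentiating the finite sum $\sum_{\mathbf z}p(\mathbf z|\mathbf x;\theta)=1$ gives $\mathbb E[s_C|\mathbf x]=0$. Hence $s_C$ is uncorrelated with $s_M$, which is a function of $\mathbf x$. Since $s_L=s_M+s_C$, the variance of $s_C$ is $K$, and for all three pairs

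$$\mathbb E[s_Fs_G^\top]=I_F.\tag{2}$$

In particular, $K$ is positive semidefinite and $J_\beta=J+K$ is invertible.

*Expansion.* Let $\varepsilon_n(r)$ be the supremum of $\|\nabla^2F(\theta)/(2n)+I_F\|$ over $|\theta-\theta_0|\le r$. The law of large numbers in $L^1$ at $\theta_0$, and dominated convergence for the oscillation of each Hessian, give

$$\lim_{r\to0}\limsup_{n\to\infty}\mathbb E[\varepsilon_n(r)]=0.$$

For $|\theta-\theta_0|\le r$ and $h=\sqrt n(\theta-\theta_0)$, Taylor's formula gives

$$\big|F(\theta)-2h^\top s_F+h^\top I_Fh\big|\le\varepsilon_n(r)|h|^2,\qquad\Big|\frac{\nabla F(\theta)}{2\sqrt n}-s_F+I_Fh\Big|\le\varepsilon_n(r)|h|.\tag{3}$$

Averaging the first bound at fixed $\theta$ gives $|\bar F(\theta)+h^\top I_Fh|\le\mathbb E[\varepsilon_n(r)]\,|h|^2$.

Now take $\theta=\hat\theta_G$. It is consistent, so $\nabla G(\hat\theta_G)=0$ with probability tending to one. The second bound in (3), applied to $G$, gives $s_G=I_Gh+o_p(1)|h|$. Since $I_G$ is invertible and $s_G=O_p(1)$, we get $h=h_G+o_p(1)$, where $h_G=I_G^{-1}s_G$. Therefore

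$$F(\hat\theta_G)=2h_G^\top s_F-h_G^\top I_Fh_G+o_p(1),\qquad\bar C(\hat\theta_L)=-h_L^\top Kh_L+o_p(1).\tag{4}$$

*Means.* By (2),

$$\mathbb E[h_G^\top s_F]=\mathbb E[h_G^\top I_Fh_G]=\operatorname{tr}(I_FI_G^{-1}).$$

The quadratic forms in (4) thus have means exactly $\nu$, $\nu$, $\delta$ and $-\delta$.

It remains to check that the $o_p(1)$ terms are uniformly integrable, so that their means tend to zero. The left sides of (4) are uniformly integrable by (H3) and the second line of (1). The quadratic forms are too, because each $|s_F|^2$ is. Indeed, $\sqrt n\,s_F$ is a sum of independent centered terms, each having one of two fixed square integrable distributions. For any $\eta>0$, truncating and recentering these terms gives $s_F=a_n+b_n$ with $\sup_n\mathbb E|a_n|^4<\infty$ and $\mathbb E|b_n|^2\le\eta$. As $|s_F|^2\le2|a_n|^2+2|b_n|^2$ and $\eta$ is arbitrary, the claim follows. ∎

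### Proof of Propositions 1 and 2

Inserting Lemma 1 into (1) gives

$$2\,\mathbb E[\mathrm{BEC}]=\mathbb E[T]+o(1),\qquad\mathbb E[D]=\delta+o(1),\qquad E_{cond}=\mathbb E[T]-\delta+o(1).\tag{5}$$

Since $\mathrm{AIC}_{cond}=2\,\mathrm{BEC}-D$, this proves all the statements on expectations.

By (1) and (4), $2\,\mathrm{BEC}-T$ and $D$ are $O_p(1)$. Also $T$ is a sum of $n_\ell$ independent copies of $2\log p(z|x)$, which has finite variance because $t\log^2t\le1$ on $[0,1]$. Hence $T=\mathbb E[T]+O_p(\sqrt n)$, and the remaining statements follow from (5). ∎

## B Proof of Proposition 3

By (5), $\mathbb E[\mathrm{AIC}_{cond}]=\mathbb E[T]-\delta+o(1)$ in both models. The difference of expectations therefore tends to $\delta_{m'}-\delta_m$.

Choose a basis $e_1,\dots,e_{\nu_{m'}}$, orthonormal for $J_\beta(m')$, whose first $\nu_m$ vectors span $V$. Then $J_\beta(m')^{-1}=\sum_je_je_j^\top$, so $\delta_{m'}=\sum_je_j^\top K(m')e_j$. The same formula within $V$ shows that $\delta_m$ is the sum of the first $\nu_m$ terms. Thus

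$$\delta_{m'}-\delta_m=\sum_{j>\nu_m}e_j^\top K(m')\,e_j .$$

Since $K(m')$ is positive semidefinite, this sum is nonnegative. It is zero exactly when $K(m')e_j=0$ for all $j>\nu_m$, that is, when $K(m')$ vanishes on $V^\perp$. In that case $K(m')$ has the same rank as its restriction $K(m)$, and in particular it is singular. ∎

## C Proof of Proposition 4

Equations (1) and (4) do not use (H3), and they give $\mathrm{AIC}_{cond}(m^*)-T=O_p(1)$.

The law of large numbers holds uniformly over a continuous, dominated family indexed by a compact set [13, Example 19.8]. Hence, for $m\ne m^*$, the variable $(T-\mathrm{AIC}_{cond}(m))/n$ converges in probability to

$$2\beta\,\mathbb E\Big[\log\frac{p(z|x)}{p(z|x;\theta_m)}\Big]+4\Big(\max_\theta\mathbb E[\log p(x;\theta)]-\mathbb E[\log p(x;\theta_m)]\Big).$$

Both terms are nonnegative, and one is positive by assumption. So $m^*$ beats each of its finitely many competitors with probability tending to one. ∎

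## D On hypothesis (H3)

Nothing in this appendix is used in the proofs above.

### Necessity

Assume (H1) and (H2). By (1) and (4), each variable $X_n$ in (H3) has the form $Q_n+o_p(1)$, where $Q_n$ is a uniformly integrable quadratic form in the scores. Equations (22)–(25) and (59) of [14] imply that $\mathbb E[X_n-Q_n]\to0$ in each of the four cases.

Since $X_n\ge0$, we have $(Q_n-X_n)^+\le|Q_n|$, so this positive part tends to zero in mean. It follows that $\mathbb E|X_n-Q_n|\to0$, and $X_n$ is uniformly integrable from some $n$ on. Thus those equations imply (H3).

### A sufficient condition

Assume (H1), (H2a), (H2b) and the following:

- $\Theta$ is compact and convex, and only $\theta_0$ gives the true distribution of $x$;
- both log-densities are twice continuously differentiable on a neighborhood of $\Theta$;
- their first and second derivatives are bounded on $\Theta$ by a variable with a finite moment of order $q>\max(\nu,2)$.

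Then (H2c) and (H3) hold. The argument is a standard one, see for instance [10, Section 4].

For $F\in\{L,M\}$, the function $\bar F/n$ does not depend on $n$. It is negative away from $\theta_0$, where it has a nondegenerate maximum equal to zero. By compactness, there are constants $a,b>0$ such that $-b|h|^2\le\bar F(\theta)\le-a|h|^2$ on $\Theta$, with $h=\sqrt n(\theta-\theta_0)$.

Put $Z_n=\max_{F\in\{L,M\}}\sup_\Theta n^{-1/2}|\nabla(F-\bar F)|$. We use two classical inequalities:

- Sobolev's inequality [1]: $\sup_\Theta|\varphi|^q\le c\int_\Theta(|\varphi|^q+|\nabla\varphi|^q)$, for continuously differentiable $\varphi$ and $q>\nu$;
- the Marcinkiewicz–Zygmund inequality [6]: $\mathbb E|\sum_{i\le n}\xi_i|^q\le c\,n^{q/2}\max_i\mathbb E|\xi_i|^q$, for independent centered $\xi_i$ and $q\ge2$.

Applying the first to the components of $n^{-1/2}\nabla(F-\bar F)$, and the second under the integral, gives $\sup_n\mathbb E[Z_n^q]<\infty$.

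Now $|F-\bar F|\le Z_n|h|$ on $\Theta$. At the maximizer of $F$ we have $0\le F\le Z_n|h|-a|h|^2$, so $|h|\le Z_n/a$. Both estimators are therefore consistent, and the four variables in (H3) are at most a constant times $Z_n^2$. They are bounded in $L^{q/2}$ with $q/2>1$, hence uniformly integrable.
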